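# Harmonic Batch SGD: One Batch Size Schedule That Matches Every Tuned Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

Automated stochastic gradient methods are meant to perform as well as hand-tuned ones. Beyond quadratic models, existing guarantees mostly compare them with a worst-case bound, which a tuned method may beat by a wide margin on a given objective. We make the comparison on the objective itself, assuming only that the gradient noise has bounded variance. Let the batch size be inversely proportional to the number of iterations that remain. We prove that on every smooth convex objective, and for every measure of error, this schedule matches the best schedule chosen for that objective and that measure. Both schedules use the same stepsize and are judged under their least favorable noise. Over $T$ iterations the cost is a factor $O(\log T)$ in samples, and no batch size rule can avoid this factor. We extend the comparison to non-convex objectives and arbitrary stepsizes, and give a stopping rule that removes the need to choose $T$.

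## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^d}\ \ell(x):=\mathbb E_{z\sim p}[f(x;z)].$$
Starting from $x_0$, stochastic gradient descent (SGD) draws $B_t$ fresh samples on iteration $t$ and sets
$$x_{t+1}=x_t-\frac{\alpha_t}{B_t}\sum_{i=1}^{B_t}\nabla f(x_t;z_{t,i}),\qquad t=0,\dots,T-1.\tag{1}$$

De, Yadav, Jacobs and Goldstein (2017) proposed to keep the stepsize constant and to let a signal-to-noise test choose $B_t$. Their aim was to obtain the performance of tuned SGD without tuning. Their experiments make this comparison problem by problem, while their theorems give rates over classes of functions.

This paper proves the problem-by-problem statement, for a different choice of batch sizes. We study the *harmonic schedule*
$$B^\star_t=\Big\lceil \frac{M}{T-t}\Big\rceil ,\tag{2}$$
where $M$ sets the sample budget. Its competitor may choose all $T$ batch sizes with full knowledge of $\ell$, of $x_0$, and of how the output will be scored. The results are as follows.

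- On every smooth convex objective, the harmonic schedule with $O(n\log T)$ samples has expected error within a factor arbitrarily close to one of the best schedule with $n$ samples (Theorem 1). The error may be suboptimality, gradient norm, or the loss on another task.
- The same principle holds for failure probabilities with non-convex objectives and arbitrary stepsizes, with an explicit overhead (Theorem 2).
- The factor $\log T$ is necessary, even for rules that adapt to the observed gradients (Theorem 3).
- For convex target sets, a polylogarithmic overhead suffices even when the competitor only has to handle bounded noise (Theorem 4).
- With a stopping rule, the method reaches every loss level that an adaptive batch size rule can reliably reach, again with polylogarithmic overhead (Theorem 5).

In each comparison the objective and the starting point are fixed, and the noise is the least favorable one of a given variance. We do not compare schedules under a single fixed noise distribution. For general scores no such comparison can hold, since a score may reward noise.

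### 1.1 Related work

Growing batches were analyzed by Friedlander and Schmidt (2012), Byrd et al. (2012) and De et al. (2017). Smith et al. (2018) studied them empirically as a substitute for stepsize decay. Work on tuning-free methods (Carmon and Hinder, 2024; Khaled and Jin, 2024; Ji and Lan, 2026) asks whether the worst-case rate for a function class can be attained without knowing the parameters of the class. That benchmark does not track the performance of a tuned method on a particular function.

The closest results concern quadratic models, where the error of a schedule has an explicit formula. Ge et al. (2019) showed that geometric stepsize decay is optimal for least squares up to a logarithm. Pan et al. (2022) adapted the schedule to the Hessian spectrum. Wang et al. (2026) and Li et al. (2026) optimize batch size schedules within explicit models of the loss curve. For general convex functions, Zhu et al. (2016) defined a function-specific minimax benchmark and nearly attained it in one dimension. To our knowledge, no schedule was known to be competitive with all others on every convex function.

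Our proofs never compute the error of a schedule. They show that whatever noise can do to the harmonic schedule, some other noise can do to its competitor. Three ingredients have precedents:

- Noise that hides its mean in a rare event is standard in lower bounds for mean estimation (Devroye et al., 2016).
- Auxiliary processes steered to meet a given process at a deadline appear in Arnaudon et al. (2006) and, in a related form, in Feldman et al. (2018).
- Displacement was used as a convergence diagnostic by Pesme et al. (2020).

## 2 Harmonic Batch SGD

### 2.1 Preliminaries and motivation

Fix $\ell$, $x_0$, positive stepsizes $\alpha_t$, and $\sigma>0$.

**Assumption 1.** The losses $f(\cdot;z)$ are continuously differentiable, and for all $x$,
$$\mathbb E f(x;z)=\ell(x),\qquad \mathbb E\nabla f(x;z)=\nabla\ell(x),\qquad \mathbb E\|\nabla f(x;z)-\nabla\ell(x)\|^2\le\sigma^2 .$$

We call any such pair $(f,p)$ a *noise model*. De et al. derive this variance bound from Lipschitz dependence on the data.

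A *schedule* is a sequence $B=(B_0,\dots,B_{T-1})$ of positive integers, and $|B|=\sum_tB_t$. A *batch size rule* is more general. It draws samples one at a time, decides from everything it has seen when to close the current batch, and then applies (1). The signal-to-noise test is such a rule.

A *cost* is a lower semicontinuous function $\varphi:\mathbb R^d\to[0,\infty)$. Examples are $\ell-\min\ell$, $\|\nabla\ell\|$, and the indicator of missing a closed set. The *risk* of a schedule is
$$\mathcal R_\varphi(B)=\sup_{\text{noise models}}\mathbb E\,\varphi(x_T).$$
The objective $\ell$ stays fixed in this supremum.

Let $S_t(x)=x-\alpha_t\nabla\ell(x)$, and suppose $S_t$ is Lipschitz with constant $\gamma_t>0$. Define the *remaining time* by
$$H_{T-1}=\alpha_{T-1},\qquad H_t=\alpha_t+H_{t+1}/\gamma_{t+1}.$$
A disturbance of size $\delta H_t$ on iteration $t$ can be undone before the end by changing each remaining gradient by at most $\delta$. The next lemma extends this to a stream of random disturbances.

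**Lemma 1.** Let $x_{t+1}=S_tx_t+c_t+\eta_t$, where $c_t,\eta_t$ are $\mathcal F_{t+1}$-measurable for a filtration $(\mathcal F_t)$. Suppose $\mathbb E[\eta_t\mid\mathcal F_t]=0$ and $\mathbb E[\|\eta_t\|^2\mid\mathcal F_t]\le s_t^2$. Set $y_0=x_0$ and $y_{t+1}=S_ty_t+c_t+e_t$, where $e_t$ is the projection of $S_tx_t-S_ty_t+\eta_t$ onto the ball of radius $\alpha_t\delta$ about the origin. Then
$$\Pr(y_T\ne x_T)\le\sum_t \frac{s_t^2}{\delta^2H_t^2}.$$

For SGD, $s_t^2=\alpha_t^2\sigma^2/B_t$. Under a fixed sample budget, the bound is smallest when $B_t\propto\alpha_t/H_t$.

### 2.2 A template for harmonic batch SGD

Given stepsizes and a number $M>0$, the method runs (1) with
$$B^\star_t=\lceil M\alpha_t/H_t\rceil .\tag{3}$$
It uses at most $M\Lambda+T$ samples, where $\Lambda=\sum_t\alpha_t/H_t$.

From now on, $\tau=T-t$ denotes the number of remaining iterations. For constant $\alpha$ and $\gamma$,
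$$\frac{\alpha}{H_t}=\frac{\gamma^{\tau-1}}{1+\gamma+\dots+\gamma^{\tau-1}},\qquad \Lambda\le1+\ln\sum_{j<T}\gamma^j .$$
If $\nabla\ell$ is $L$-Lipschitz and $\alpha\le1/L$, this gives three cases.

| Objective | $\gamma$ | Batch sizes | Bound on $\Lambda$ |
|---|---|---|---|
| convex | $1$ | the schedule (2) | $1+\ln T$ |
| $\mu$-strongly convex, $\alpha\mu<1$ | $1-\alpha\mu$ | geometric growth, then harmonic | $1+\ln\frac1{\alpha\mu}$ |
| $\ell+\frac\rho2\lVert x\rVert^2$ convex, $\rho>0$ | $1+\alpha\rho$ | nearly constant, then harmonic | $1+\ln T+\alpha\rho T$ |

Call $y_0,y_1,\dots$ a *$\delta$-orbit* if $\|y_{t+1}-S_ty_t\|\le\alpha_t\delta$ for all $t$. This is gradient descent with errors of size at most $\delta$. Taking $c_t=0$ in Lemma 1 shows that, under the schedule (3),
$$\Pr\big(x_T\text{ is the endpoint of a }T\text{-step }\delta\text{-orbit from }x_0\big)\ \ge\ 1-\frac{\sigma^2\Lambda}{M\delta^2}.\tag{4}$$
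Computing every gradient to accuracy $\delta$ would take about $T\sigma^2/\delta^2$ samples. For convex objectives, (4) gives an output of the same quality with the factor $T$ replaced by $\log^2T$.

## 3 Optimality Analysis

All proofs are in the Supplementary Material. Most results use the following assumption, under which $S=S_t$ is nonexpansive and we take $\gamma_t=1$.

**Assumption 2.** The objective $\ell$ is convex, $\nabla\ell$ is $L$-Lipschitz, and $\alpha_t=\alpha\le1/L$.

We first express the risk through a recursion. For a Borel function $\psi\ge0$, let
$$\Gamma_{b,s}\psi(y)=\sup\ \mathbb E\,\psi\Big(y+\frac1b\sum_{i=1}^b\xi_i\Big),$$
where the supremum is over i.i.d. vectors with $\mathbb E\xi_i=0$ and $\mathbb E\|\xi_i\|^2\le s^2$. Given $B$ and $\varphi$, put
$$W_T=\varphi,\qquad W_t(x)=(\Gamma_{B_t,\alpha_t\sigma}W_{t+1})(S_tx).$$

**Lemma 2.** $\mathcal R_\varphi(B)=W_0(x_0)$. The same holds if the second moment bounds in Assumption 1 and in $\Gamma$ are replaced by the almost sure bounds $\|\nabla f-\nabla\ell\|\le\sigma$ and $\|\xi_i\|\le s$.

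We may therefore bound the risk from below using noise that depends on the whole history. The next lemma describes what such noise can imitate in one iteration. The vector $D$ need not have mean zero.

**Lemma 3.** Let $D$ be a random vector with $\mathbb E\|D\|^2\le cs^2/b$.

(i) If $\pi\in[0,1]$ and $\pi c\le\frac12$, then
$$\Gamma_{b,s}\psi(y)\ge(1-2\pi^2c)\big[(1-\pi)\psi(y)+\pi(1-\pi)\,\mathbb E\psi(y+D)\big].$$

(ii) If $0<\eta\le\frac14$, then $\Gamma_{b,s}\psi(y)\ge(1-2\eta-3c/\eta)_+\,\mathbb E\psi(y+D)$.

These lemmas lead to the main result.

**Theorem 1.** Suppose Assumption 2 holds. Let $k\ge13$ be an integer, let $n\ge T$, and let $B^\star$ be the schedule (2) with $M\ge6k^5n$. Then for every cost $\varphi$,
$$\mathcal R_\varphi(B^\star)\ \le\ \frac{k}{k-12}\ \min_{|B|\le n}\mathcal R_\varphi(B).$$

Thus $O(\varepsilon^{-5}n\log T)$ samples give a factor $1+\varepsilon$. There is no additive term, and the constants do not depend on the dimension or the objective. The schedule $B^\star$ does not depend on $\ell$, $x_0$, $\sigma$ or $\varphi$, while the minimizing schedule may depend on all four.

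For bounded costs, a second argument gives small constants and does not need convexity.

**Theorem 2.** Let the stepsizes be arbitrary, let $S_t$ be $\gamma_t$-Lipschitz, and let $B^\star$ be the schedule (3). For every schedule $B$ and every cost $\varphi$ with values in $[0,1]$,
$$\mathcal R_\varphi(B^\star)\le\mathcal R_\varphi(B)+\frac{4|B|}{M}.$$

For example, suppose some schedule with $n$ samples reaches a given closed set with probability $0.9$ under every noise model. Then (3) with $M=40n$ reaches it with probability at least $0.8$.

The logarithm in Theorem 1 cannot be removed.

**Theorem 3.** Let $n\ge2T$ and $J=\lfloor\log_2(T+1)\rfloor$. There are a quadratic $\ell$ satisfying Assumption 2, a point $x_0$, and costs $\varphi_1,\dots,\varphi_J$ with the following property. For every batch size rule that makes $T$ updates with at most $N$ samples, there are an index $j$ and a noise model for which
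$$\mathbb E\,\varphi_j(x_T)\ \ge\ \frac{nJ}{512N}\ \min_{|B|\le n}\mathcal R_{\varphi_j}(B).$$
If the rule is a fixed schedule, the same inequality holds on some one-dimensional quadratic with the cost $\ell-\min\ell$.

The proofs of Theorems 1 and 2 confront the competitor with heavy-tailed noise. For convex targets, such as sublevel sets of $\ell$, this affects only the power of the logarithm.

**Theorem 4.** Suppose Assumption 2 holds and $A$ is closed and convex. Suppose some schedule with $|B|\le n$ has $\Pr(x_T\in A)\ge\frac{11}{12}$ under every noise model with $\|\nabla f-\nabla\ell\|\le\sigma$. If $M\ge Cn(1+\ln T)^5/\beta$, where $C$ is an absolute constant, then the schedule (2) has $\Pr(x_T\in A)\ge1-\beta$ under every noise model.

### 3.1 Comparison to signal-to-noise control and stepsize decay

An order-of-magnitude calculation shows why (2) differs from the signal-to-noise test. Take $\ell(x)=\lambda x^2/2$ at loss level $\varepsilon$. A constant signal-to-noise ratio requires about $\sigma^2/(\lambda\varepsilon)$ samples per iteration, and halving the loss takes about $1/(\alpha\lambda)$ iterations. A tuned schedule needs only about $\sigma^2/(\lambda\varepsilon)$ samples for all of these iterations together. The test therefore loses a factor $1/(\alpha\lambda)$, where the harmonic schedule loses a logarithm.

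Formula (3) also relates to stepsize decay. If $\gamma_t=1$ and $\alpha_t=\alpha_0r^t$, then $\alpha_t/H_t=(1-r)/(1-r^\tau)$, which is nearly constant until the final stretch. Geometric decay with a constant batch, the method of Ge et al. (2019), is thus close to an instance of (3).

## 4 Practical Implementation with Automatic Stopping

It remains to choose the horizon $T$. Let $\mathrm{Epoch}(x,m)$ denote the result of $m$ iterations of (1) from $x$, with fresh batches of sizes $\lceil M/m\rceil,\dots,\lceil M/2\rceil,\lceil M\rceil$. Algorithm 1 accepts an epoch when the following epoch moves farther than noise can explain. It lengthens its epochs until this test first fails, and then shortens them.

**Algorithm 1** (Harmonic batch SGD with automatic stopping).

1. Input $x_0,\alpha,\sigma,n,\beta$. Set $J=1+\lceil\log_2n\rceil$, $\delta=\sigma/(24J\sqrt n)$ and $M=5760J^4n/\beta$.
2. If $\|\mathrm{Epoch}(x_0,1)-x_0\|\le2\alpha\delta$, return $x_0$.
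3. Set $x=x_0$, $m=1$, $\theta=6\delta$.
4. Repeat the following trial. Compute $y=\mathrm{Epoch}(x,m)$ and $y'=\mathrm{Epoch}(y,m)$.
   - If $\|y'-y\|>\alpha m\theta$, *accept*. Set $x\leftarrow y$. If $m\ge n$, return $x$. If no trial has yet been rejected, set $m\leftarrow2m$.
   - Otherwise *reject*. If $m=1$, return $y$. Else set $m\leftarrow m/2$ and $\theta\leftarrow\theta+12\delta$.

Call a level $c$ *attainable* if, for every noise model, some batch size rule with at most $n$ samples produces an iterate with $\ell(x_t)\le c$ with probability greater than $\frac14$. The rule may be tuned to both the objective and the noise, and it is credited with its best iterate.

**Theorem 5.** Suppose Assumptions 1 and 2 hold. With probability at least $1-\beta$, Algorithm 1 stops after $O(nJ^6/\beta)$ samples, and its output $\hat x$ has the following properties.

(i) $\ell(\hat x)\le c$ for every attainable level $c$.

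(ii) If $\ell$ has a minimizer within distance $R$ of $x_0$ and $\sqrt n\ge48JR/(\alpha\sigma)$, then $\ell(\hat x)\le\ell(x_0)$ and $\|\nabla\ell(\hat x)\|\le\sigma/(2\sqrt n)$.

Up to logarithms, the gradient bound in (ii) was already attained through recursive regularization by Allen-Zhu (2018) and Foster et al. (2019). Here it gives a comparison with methods that use other stepsizes, provided they must work from any start in the initial sublevel set.

**Corollary 1.** Consider any method that stays at its starting point as long as all sampled gradients are zero. This includes SGD with any stepsizes, momentum, preconditioning or averaging. Suppose that with $n$ samples it reaches level $c$ with probability greater than $\frac14$, under every noise model and from every start in $\{\ell\le\ell(x_0)\}$. Under the conditions of Theorem 5(ii), $\ell(\hat x)\le c$ with probability at least $1-\beta$.

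## 5 Conclusion

When the noise is known only through a variance bound, tuning the batch sizes of SGD to a convex objective saves at most a factor of order $\log T$ in samples, and it can save that much. The harmonic schedule achieves this for all objectives and costs at once.

The results are theoretical, and the constants are not optimized. We have not shown that the powers of the logarithm in Theorems 4 and 5 are sharp, or that $\Lambda$ is the best overhead for non-convex objectives. It is also open whether Theorem 1 extends to momentum methods, or to noise constrained by a full covariance matrix.

---

# Supplementary Material

Two devices are used repeatedly.

**Spikes.** A *$q$-spike variable* $Z$ equals $1$ with probability $1-q$. Otherwise it equals $1-1/q$, and we say that it spikes. It has mean zero and variance at most $1/q$.

**Bumps.** For $y,w\in\mathbb R^d$ and $r>0$, let
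$$h_y(x;w)=\langle w,x-y\rangle\,(1-\|x-y\|^2/r^2)_+^2 .$$
This function is $C^1$ and linear in $w$, and its gradient at $y$ is $w$. With $u=\|x-y\|^2/r^2\le1$, its gradient is a symmetric matrix applied to $w$, with eigenvalues $(1-u)^2$ and $(1-u)(1-5u)$. Both lie in $[-1,1]$, so $\|\nabla h_y\|\le\|w\|$ everywhere.

Adding bumps with disjoint supports to $\ell$ therefore prescribes the gradient noise at any finite set of points. If the prescribed noise is centered and satisfies a second moment bound or an almost sure bound, the same holds at every $x$.

## A Proof of Lemma 1

Let $w_t=S_tx_t-S_ty_t+\eta_t$ and $Q_t=\min\{1,\|w_t\|^2/(\delta H_t)^2\}$. By construction,
$$\|x_{t+1}-y_{t+1}\|=(\|w_t\|-\alpha_t\delta)_+ .$$
If $Q_t<1$ and $t\le T-2$, this is at most $\sqrt{Q_t}\,\delta(H_t-\alpha_t)=\sqrt{Q_t}\,\delta H_{t+1}/\gamma_{t+1}$. Hence $\|S_{t+1}x_{t+1}-S_{t+1}y_{t+1}\|^2\le Q_t\delta^2H_{t+1}^2$. Since $\eta_{t+1}$ is conditionally centered,
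$$\mathbb E[Q_{t+1}\mid\mathcal F_{t+1}]\le Q_t+s_{t+1}^2/(\delta H_{t+1})^2 .$$
This inequality is trivial when $Q_t=1$. Also $\mathbb EQ_0\le s_0^2/(\delta H_0)^2$. Finally, $y_T\ne x_T$ forces $Q_{T-1}=1$, so $\Pr(y_T\ne x_T)\le\mathbb EQ_{T-1}$. Summing over $t$ proves the lemma. ∎

## B Proof of Lemma 2

Replacing $\varphi$ by $\min\{\varphi,C\}$ and letting $C\to\infty$, we may assume $\varphi$ is bounded. By Fatou's lemma, each $W_t$ is a supremum of lower semicontinuous functions, and so is lower semicontinuous. Backward induction gives $\mathcal R_\varphi(B)\le W_0(x_0)$.

For the converse, we claim that the supremum defining $W_t(x)$ is approached by finitely supported laws for which the next iterate avoids any given finite set. Start from any admissible $\xi$ and make three changes.

1. Replace $\xi$ by its conditional expectation on a fine finite partition.
2. Multiply it by a number slightly less than one.
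3. Add $\epsilon Ye$. Here $e$ is a unit vector, and $Y$ is an independent centered variable with values $\sqrt2$ and $-1$.

For small $\epsilon$ the law remains admissible. By lower semicontinuity and Fatou's lemma, each change loses arbitrarily little. No average of the values of $Y$ is zero, so the finite set is avoided for all but finitely many $\epsilon$. This proves the claim.

Let $X_0=\{x_0\}$ and fix $\epsilon'>0$. Given a finite set $X_t$, choose for each $y\in X_t$ such a law $\nu_y$, within $\epsilon'$ of the supremum, whose successors avoid $X_0\cup\dots\cup X_t$. Let $X_{t+1}$ be the set of these successors. The sets $X_t$ are finite and disjoint.

Let $z=(z_y)$ have independent entries, with $-\alpha_tz_y\sim\nu_y$ for $y\in X_t$ and $t<T$. Put
$$f(x;z)=\ell(x)+\sum_yh_y(x;z_y),$$
using bumps with disjoint supports. This is a noise model, and under it $\mathbb E\varphi(x_T)\ge W_0(x_0)-T\epsilon'$. Every step of the construction also preserves almost sure bounds. ∎

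## C Proof of Lemma 3

Let $a$ be a vector, $G$ a square-integrable random vector, and $q\in[0,1]$, with $qb\,\mathbb E\|G-a\|^2\le s^2/2$. Put $\bar a=(1-q)a+q\,\mathbb EG$. We first show that
$$\Gamma_{b,s}\psi(y)\ge\Big(1-\frac{2b\|\bar a\|^2}{s^2}\Big)_+\big[(1-q)\psi(y+a)+q(1-q)\,\mathbb E\psi(y+G)\big].\tag{5}$$

Let $q'=2\|\bar a\|^2/s^2$. We may assume $bq'<1$. Take Bernoulli variables $I,I'$ with means $q/b$ and $q'$, independent of each other and of $G$. Set
$$\xi=a+b(G-a)I-\bar aI'/q',$$
omitting the last term if $\bar a=0$. Then $\mathbb E\xi=0$ and
$$\mathbb E\|\xi\|^2\le qb\,\mathbb E\|G-a\|^2+\|\bar a\|^2/q'\le s^2 .$$
Among $b$ independent copies, all the $I'$ vanish with probability at least $1-bq'$. Condition on this event. With probability at least $1-q$, all the $I$ vanish and the average is $a$. With probability $q(1-q/b)^{b-1}\ge q(1-q)$, exactly one $I$ is nonzero and the average is distributed as $G$. This proves (5).

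Part (i) is (5) with $a=0$, $G=D$ and $q=\pi$.

For (ii), we may assume $3c/\eta<1$, so $c<1/12$. Let $E$ be the event $\|D\|^2>\eta s^2/b$. Then $q:=\Pr(E)\le c/\eta$. Let $G$ have the law of $D$ given $E$, with $G=0$ if $q=0$. For any $a$ with $\|a\|^2\le\eta s^2/b$,
$$qb\,\mathbb E\|G-a\|^2\le4qb\,\mathbb E\|G\|^2\le4cs^2\le s^2/2,\qquad \|\bar a\|^2\le(\eta+c)s^2/b .$$
Apply (5) and average over $a$ drawn from the law of $D$ given the complement of $E$. This gives
$$\Gamma_{b,s}\psi(y)\ge(1-2\eta-2c)(1-q)\,\mathbb E\psi(y+D).$$
Since $2c+q\le3c/\eta$, part (ii) follows. ∎

## D Proof of Theorem 1

The competitor's iterate will follow noiseless gradient descent and, at random times, jump onto the harmonic iterate. Lemma 3 shows that admissible noise can produce these jumps.

As before, assume $\varphi$ is bounded. Fix a schedule with $|B|\le n$, and let $W_t$ be its value functions. Fix a noise model for the harmonic run, and let $U_t(x)$ be the expected final cost of that run from $x_t=x$. Put $s=\alpha\sigma$, and define jump probabilities $\pi_\tau$ and losses $r_t$ by
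$$\begin{aligned}
\tau>k:&\qquad \pi_\tau=\frac3{\tau+2}, & r_t(V)&=\pi_\tau^2+2\pi_\tau^2B_tV/s^2,\\
\tau\le k:&\qquad \pi_\tau=1, & r_t(V)&=2/k^2+3k^2B_tV/s^2 .
\end{aligned}$$
Let $\kappa_T(0)=1$ and $\kappa_T(V)=0$ for $V>0$. For $t<T$, write $V'=V+s^2\tau/M$ and set
$$\kappa_t(V)=(1-\pi_\tau)\kappa_{t+1}(V')+\pi_\tau\kappa_{t+1}(0)-r_t(V').\tag{6}$$
Note that $\kappa_t\le1$.

**Step 1: comparing the value functions.** We claim that for every point $y$ and every random vector $X$ with $\mathbb E\|X-y\|^2\le V$,
$$W_t(y)\ge\kappa_t(V)\,\mathbb EU_t(X).\tag{7}$$
This is clear for $t=T$. Assume it for $t+1$. Let $X'$ be the next harmonic iterate from $X$, and put $D=X'-Sy$. The map $S$ is nonexpansive, the noise is conditionally centered, and $B^\star_t\ge M/\tau$. Hence $\mathbb E\|D\|^2\le V'$.

Write $u=\mathbb EU_t(X)=\mathbb EU_{t+1}(X')$. Let $a=\kappa_{t+1}(V')_+$ and $a_0=\kappa_{t+1}(0)_+$, both of which lie in $[0,1]$. Apply the induction hypothesis to the pair $(Sy,X')$, and also pointwise with $V=0$. This gives
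$$W_{t+1}(Sy)\ge au,\qquad \mathbb EW_{t+1}(Sy+D)\ge a_0u .$$
Put $c=B_tV'/s^2$ and $\pi=\pi_\tau$. There are three cases.

- If $\tau\le k$, Lemma 3(ii) with $\eta=k^{-2}$ gives $W_t(y)\ge(a_0-r_t(V'))u$.
- If $\tau>k$ and $\pi c\le\frac12$, Lemma 3(i) gives $W_t(y)\ge[(1-\pi)a+\pi a_0-\pi^2-2\pi^2c]\,u$.
- If $\tau>k$ and $\pi c>\frac12$, zero noise gives $W_t(y)\ge au$. This implies the bound of the previous case, because $2\pi^2c>\pi\ge\pi a_0$.

In each case $W_t(y)\ge\kappa_t(V)u$, which proves (7).

**Step 2: bounding $\kappa_0(0)$.** Recursion (6) describes a Markov chain started at $V=0$. On each iteration the chain adds $s^2\tau/M$, pays $r_t$, and then resets to zero with probability $\pi_\tau$. It ends at zero because $\pi_1=1$. Since $r_t$ is affine,
$$\kappa_0(0)=1-\sum_tr_t(v_\tau),$$
where $v_\tau$ is the expected state at the time of payment. These values satisfy
$$v_T=s^2T/M,\qquad v_\tau=(1-\pi_{\tau+1})v_{\tau+1}+s^2\tau/M .$$
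As $1-\pi_{\tau+1}\le\tau/(\tau+3)$, downward induction on $\tau$ gives $v_\tau\le s^2\tau(\tau+2)/M$.

It follows that $r_t(v_\tau)\le9/(\tau+2)^2+18B_t/M$ for $\tau>k$, and $r_t(v_\tau)\le2/k^2+6k^4B_t/M$ for $\tau\le k$. Therefore
$$\sum_tr_t(v_\tau)\le\frac{11}k+\frac{6k^4n}M\le\frac{12}k .$$
By Lemma 2 and (7), $\mathcal R_\varphi(B)=W_0(x_0)\ge(1-12/k)\,U_0(x_0)$. Taking the supremum over noise models for the harmonic run completes the proof. ∎

## E Proof of Theorem 2

Let $n=|B|$. We may assume $M>4n$. Fix a noise model and run $B^\star$. On iteration $t$, let
$$\xi_i=-\alpha_t\big(\nabla f(x_t;z_{t,i})-\nabla\ell(x_t)\big),\qquad i\le B^\star_t .$$
Form $B_t$ disjoint groups of these vectors. Each group has size $\lfloor B^\star_t/B_t\rfloor$ if $B^\star_t\ge2B_t$, and is empty otherwise. Fewer than $2B_t$ vectors are left over.

Let $c_t$ be the sum of the grouped vectors and $\eta_t$ the sum of the leftover vectors, each divided by $B^\star_t$. Lemma 1 applies with
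$$s_t^2=\frac{2B_t\alpha_t^2\sigma^2}{(B^\star_t)^2}\le\frac{2B_t\sigma^2H_t^2}{M^2}.$$
With $\delta=\sigma/\sqrt M$, it gives a process $y_{t+1}=S_ty_t+c_t+e_t$ such that $\Pr(y_T\ne x_T)\le2n/M$.

We now realize this process with the batch sizes $B$. Let $Z_1,\dots,Z_{B_t}$ be independent $(2/M)$-spike variables, and put
$$\zeta_j=\frac{B_t}{B^\star_t}\sum_{i\in\text{group }j}\xi_i+Z_je_t .$$
Condition on the past and on $\eta_t$, which together determine $e_t$. The $\zeta_j$ are then i.i.d. and centered. Their two terms are independent, and each has second moment at most $\alpha_t^2\sigma^2/2$. So their law is admissible in the definition of $W_t$.

If no $Z_j$ spikes, the average of the $\zeta_j$ is $c_t+e_t$. Hence
$$\mathbb EW_t(y_t)\ge(1-2/M)^{B_t}\,\mathbb EW_{t+1}(y_{t+1}).$$
Iterating and using Lemma 2,
$$\mathcal R_\varphi(B)\ge(1-2n/M)\,\mathbb E\varphi(y_T)\ge\mathbb E\varphi(x_T)-4n/M .$$
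Take the supremum over noise models. ∎

## F Proof of Theorem 3

Use coordinates $x^{(0)},\dots,x^{(J)}$. Let $\lambda_0=1/(2\alpha)$ and $\lambda_j=2^{-j}/\alpha$ for $j\ge1$. Set
$$\varphi_j(x)=\tfrac12\lambda_j(x^{(j)})^2,\qquad \ell=\sum_{j=0}^J\varphi_j,\qquad x_0=(1,0,\dots,0).$$
For $j\ge1$, *window $j$* consists of the iterations with $2^{j-1}\le\tau<2^j$. Within it, $(1-2^{-j})^{\tau-1}\ge\frac14$.

**The tuned schedule.** For $j\ge1$ and any schedule,
$$\mathcal R_{\varphi_j}(B)\le\frac{\lambda_j\alpha^2\sigma^2}{2}\sum_t\frac{(1-2^{-j})^{2(\tau-1)}}{B_t}.\tag{8}$$
The choice $B_t=\lceil\frac n2\,2^{-j}(1-2^{-j})^{\tau-1}\rceil$ uses at most $n/2+T\le n$ samples. Its risk is at most $\sigma^2/(\lambda_jn)$.

**An arbitrary rule.** Let $q=J/(2N)\le\frac12$ and $\delta=\sigma\sqrt q$. During window $j$, let the gradient noise be $\delta Z$ in coordinate $j$, where $Z$ is a $q$-spike variable. Let the noise vanish in all other coordinates, and outside the windows. Only finitely many iterates are possible, and $x_t^{(0)}=2^{-t}$ identifies the iteration. So bumps turn this prescription into a noise model.

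Some window $j$ receives at most $N/J$ samples in expectation. The expected number of spikes in it is then at most $\frac12$. With probability at least $\frac12$ there is none, and in that case
$$|x_T^{(j)}|\ge\tfrac14\alpha\delta\,2^{j-1}=\frac{\delta}{8\lambda_j}.$$
Thus $\mathbb E\varphi_j(x_T)\ge\delta^2/(256\lambda_j)=\sigma^2J/(512\lambda_jN)$, which proves the first claim.

**A fixed schedule.** Choose a window $j$ with at most $N/J$ samples. Take $\ell(x)=\lambda_jx^2/2$ on $\mathbb R$, with $x_0=0$ and additive gradient noise $\pm\sigma$. Then (8) is an equality. By the Cauchy–Schwarz inequality, window $j$ contributes at least $\sigma^2J/(128\lambda_jN)$ to it. ∎

## G Proof of Theorem 4

Let $K=C_0(1+\ln T)$, with $C_0$ an absolute constant chosen below, and let $\delta=\sigma/(14K^2\sqrt n)$. By (4), it suffices to show that every $T$-step $\delta$-orbit from $x_0$ ends in $A$. Suppose that such an orbit $(o_t)$ ends outside $A$. We use bounded noise to make the iterates $y_t$ of the schedule $B$ follow it.

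**The noise.** Call iteration $t$ *active* if $\tau\ge288$ and $B_t\le n/\tau$. Since $|B|\le n$, the sum of $1/\tau$ over inactive iterations is at most an absolute constant. Let $\omega_t=\sqrt{48/\tau}$ on active iterations and $\omega_t=0$ otherwise.

Put $a_t=o_{t+1}-Sy_t$. For $t\le T-2$, let the $B_t$ displacements $\xi_i$ be $\pm\omega_t\sqrt{B_t}\,a_t$ with independent fair signs. Their average is $\omega_tY_ta_t$, where $Y_t$ is symmetric, $\mathbb EY_t^2=1$ and $\mathbb EY_t^4\le3$. By induction, $\|y_t-o_t\|\le D_t$ and $\|a_t\|\le D_t+\alpha\delta$, where
$$D_0=0,\qquad D_{t+1}=(D_t+\alpha\delta)\,|1-\omega_tY_t| .$$

**A potential.** Define
$$N_t=D_t+\alpha\delta\tau,\qquad w_t=\frac{D_t+\alpha\delta}{N_t},\qquad G_t=\Big(\frac{N_t}{\alpha\delta(\tau+1)}\Big)^{1/2}.$$
Then $N_{t+1}=N_t(1+X)$, where $X=w_t(|1-\omega_tY_t|-1)\ge-1$. We use the inequality
$$\sqrt{1+X}\le1+\frac X2-\frac{X^2}{12}\,\mathbf 1_{\{|X|\le1\}} .$$
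Condition on the past, on an active iteration. We have $\mathbb EX\le2\,\mathbb E(\omega_tY_t-1)_+\le\omega_t^4$, because $(u-1)_+\le27u^4/256$. Also
$$\mathbb E[X^2;|X|\le1]\ge w_t^2\omega_t^2\,\mathbb E[Y_t^2;|\omega_tY_t|\le1]\ge w_t^2\omega_t^2(1-3\omega_t^2)\ge\frac{w_t^2\omega_t^2}2 .$$
Therefore
$$\mathbb E[G_{t+1}\mid\text{past}]\le G_t\Big(1+\frac1{2\tau}\Big)\Big(1+\omega_t^4-\frac{2w_t^2}\tau\Big)\le(1+2\omega_t^4)G_t+\frac1\tau .$$
For the last inequality, either $w_t\ge\frac12$ and the negative term cancels the factor $1+1/(2\tau)$, or $w_t<\frac12$ and $G_t\le\sqrt2$. On inactive iterations, $G_{t+1}\le(1+1/(2\tau))G_t$.

The product of all these multiplicative factors is at most an absolute constant $C_1$. Divide $G_t$ by the product of the factors before time $t$, and add the sum of $1/\tau$ over the remaining iterations. The result is a nonnegative supermartingale with initial value at most $2+\ln T$. By the maximal inequality,
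$$\Pr\Big(\max_{t\le T-1}G_t>K\Big)\le\frac{C_1(2+\ln T)}K\le\frac1{10}$$
for a suitable $C_0$.

Switch the noise off once $G_t>K$. Before that time, each displacement has norm at most
$$\sqrt{48/\tau}\,\sqrt{n/\tau}\;K^2\alpha\delta(\tau+1)\le\alpha\sigma ,$$
so the noise is admissible.

**The last iteration.** With probability at least $\frac9{10}$,
$$\|a_{T-1}\|\le2K^2\alpha\delta=\frac{\alpha\sigma}{7\sqrt n}.$$
Choose a unit vector $e$ with $\langle e,x\rangle<\langle e,o_T\rangle$ for all $x\in A$, and use displacements $\pm\alpha\sigma e$. By the Paley–Zygmund inequality and symmetry, their average has component at least $\alpha\sigma/(2\sqrt n)$ along $e$ with probability at least $\frac3{32}$. When both events occur, $y_T\notin A$.

Thus $\Pr(y_T\notin A)\ge\frac{27}{320}>\frac1{12}$. Let $\varphi$ be the indicator of the complement of $A$. Backward induction gives $W_0(x_0)>\frac1{12}$ in the bounded version of Lemma 2. That lemma then supplies a bounded noise model that contradicts the hypothesis. ∎

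## H Proofs of Theorem 5 and Corollary 1

**Three facts about gradient descent.** Let $v_m(x)=\|S^mx-x\|/(\alpha m)$, so that $v_1=\|\nabla\ell\|$. Nonexpansiveness of $S$ has the following consequences:

- Gradient norms do not increase along exact orbits, so $v_m\le\|\nabla\ell\|$.
- The function $v_m$ is $2/(\alpha m)$-Lipschitz.
- If $x'$ ends a $j$-step $\delta$-orbit from $x$, then $\|x'-S^jx\|\le\alpha j\delta$.

For such $x'$ we obtain the first fact:
$$v_m(x')\le\|\nabla\ell(S^jx)\|+2j\delta/m .\tag{9}$$

The second fact is
$$\|\nabla\ell(S^mx)\|\le v_m(x).\tag{10}$$
To prove it, let $u_i=S^ix$ and $g_i=\nabla\ell(u_i)$. A convex function with $(1/\alpha)$-Lipschitz gradient satisfies
$$\ell(u)\ge\ell(u')+\langle\nabla\ell(u'),u-u'\rangle+\tfrac\alpha2\|\nabla\ell(u)-\nabla\ell(u')\|^2$$
(Nesterov, 2018, Theorem 2.1.5). This gives $\ell(u_i)-\ell(u_{i+1})\ge\frac\alpha2(\|g_i\|^2+\|g_{i+1}\|^2)$. For $i<m$, convexity and the monotonicity of $\|g_i\|$ then give
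$$\|u_i-u_m\|^2-\|u_{i+1}-u_m\|^2\ge2\alpha\big(\ell(u_i)-\ell(u_m)\big)-\alpha^2\|g_i\|^2\ge\alpha^2\big(2(m-i)-1\big)\|g_m\|^2 .$$
Summing over $i$ proves (10).

The third fact follows from smoothness:
$$\ell\big(x-\alpha(\nabla\ell(x)+e)\big)\le\ell(x)-\tfrac\alpha2\big(\|\nabla\ell(x)\|^2-\|e\|^2\big).\tag{11}$$
So a step of a $\delta$-orbit strictly decreases $\ell$ whenever it starts at a point with gradient norm greater than $\delta$.

**The good event.** The algorithm always has $m\le2^{J-1}$. By (4), conditionally on the past, an epoch fails to return the endpoint of an $m$-step $\delta$-orbit with probability at most $\sigma^2J/(M\delta^2)=\beta/(10J)$. We work on the event, of probability at least $1-\beta$, that none of the first $10J$ epochs fails. In each trial, $\|y'-y\|/(\alpha m)$ then differs from $v_m(y)$ by at most $\delta$.

**The number of trials.** Suppose a trial from $x$ is rejected at length $m\ge2$ and threshold $\theta$. Then $v_m(y)\le\theta+\delta$, so $v_m(S^mx)\le\theta+3\delta$. By (10), $\|\nabla\ell(S^{2m}x)\|\le\theta+3\delta$.

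If the next three trials are accepted, the point $y$ of the fourth ends a $2m$-step $\delta$-orbit from $x$. By (9), it has $v_{m/2}(y)\le\theta+11\delta$. The threshold is now $\theta+12\delta$, so this trial is rejected.

There are therefore at most $J$ trials up to the first rejection, and at most four at each smaller length. The algorithm stops within $10J$ epochs. Each uses at most $MJ+2n$ samples, which gives the sample bound.

**The orbit behind the output.** If the algorithm stops in line 2, then $\|\nabla\ell(x_0)\|\le3\delta$. Otherwise $\|\nabla\ell(x_0)\|>\delta$.

In an accepted trial, $v_m(y)>5\delta$. Every point of the $\delta$-orbit from $x$ to $y$, including $y$, then has gradient norm greater than $\delta$. Indeed, a point with gradient norm at most $\delta$ would give $v_m(y)\le3\delta$ by (9).

Concatenate the orbits of the accepted trials. If the algorithm ends with a rejection, append the single step to its output. By (11), we obtain a $\delta$-orbit $o_0=x_0,\dots,o_r=\hat x$ along which $\ell$ strictly decreases. Since $\theta\le(12J-6)\delta$ throughout, either
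$$r\ge n\qquad\text{or}\qquad\|\nabla\ell(\hat x)\|\le12J\delta=\frac\sigma{2\sqrt n}.\tag{12}$$

**Part (i).** Fix any orbit with these properties. Its points are distinct. Bumps therefore give a function $h$ with $\|\nabla h\|\le\sigma/(2\sqrt n)$ and
$$o_{t+1}=o_t-\alpha\nabla(\ell+h)(o_t)\qquad(t<r).$$
In the second case of (12), we also require $\nabla(\ell+h)(o_r)=0$.

Let $Z$ be a $1/(4n)$-spike variable. Then $f(x;Z)=\ell(x)+Zh(x)$ is a noise model. With probability at least $\frac34$, none of the first $n$ samples spikes. On that event, every batch size rule with at most $n$ samples visits only the points $o_0,\dots,o_r$, and all of these have loss at least $\ell(\hat x)$. Hence no level below $\ell(\hat x)$ is attainable.

**Part (ii).** We have already shown that $\ell(\hat x)\le\ell(x_0)$. A trial with $m\ge n$ can occur only before any rejection, so its point $y$ ends a $(2m-1)$-step $\delta$-orbit from $x_0$. By (9), (10) and the assumption on $n$,
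$$v_m(y)\le v_m(x_0)+4\delta\le\frac{2R}{\alpha n}+4\delta\le5\delta .$$
Such a trial is rejected. The algorithm therefore stops in line 2 or with a rejection at $m=1$, and the gradient bound in (12) holds. ∎

**Corollary 1.** Let $\bar x$ be any point with $\ell(\bar x)\le\ell(x_0)$ and $\|\nabla\ell(\bar x)\|\le\sigma/(2\sqrt n)$. With $Z$ as above,
$$f(x;Z)=\ell(x)-Z\langle\nabla\ell(\bar x),x\rangle$$
is a noise model. Started at $\bar x$, the competing method sees only zero gradients with probability at least $\frac34$, and then it never moves. It reaches level $c$ with probability greater than $\frac14$, so $\ell(\bar x)\le c$. By Theorem 5(ii), $\hat x$ is such a point with probability at least $1-\beta$. ∎
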